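\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\lceil #1\rceil_\gamma}

\begin{document}
\title{Near-Optimal Risk-Free Bidding for Every Monotone Valuation\\ in Sequential Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a bidder with a given valuation should bid in a sequential auction in order to maximize the profit she is sure to make. There are $m$ items, sold in a known order by first-price or second-price auctions. Bidder~1 has value $B_1$ for the whole collection and knows that her rivals can spend at most $B_2$ in total. Narayan, Rayaprolu and Vetta found the worst case of her risk-free profit over the class of fractionally subadditive (XOS) valuations. We approximate the optimum of every individual instance. For any monotone valuation, with or without complements, and any fixed $\eps>0$, we give a randomized polynomial-time algorithm that uses only value queries and, with high probability, plays a strategy whose guarantee is within $\eps B_1$ of the best possible. The running time is $(m/\eps)^{\mathrm{poly}(1/\eps)}$. There is no fully polynomial scheme, since $2^{\Omega(1/\sqrt{\eps})}$ value queries are needed even for XOS valuations. Both results come from a dual description of the game, in which the exchange rate between Bidder~1's money and her rivals' money is a martingale. We also obtain an approximation scheme for the threshold budget when Bidder~1 has a hard budget and must win a bundle from an upward-closed family, and an asymptotically exact formula for the risk-free profit of a submodular bidder with small item values.
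\end{abstract}

\section{Introduction}\label{s:intro}

Can a bidder in a sequential auction compute her best safe strategy? She knows her own valuation and the order of sale. About the other bidders she knows only a bound on what they can spend. She would like bids that make her worst-case profit as large as possible.

Narayan, Rayaprolu and Vetta~\cite{NRV} proposed this \emph{risk-free} objective as an alternative to subgame perfect equilibrium, which demands detailed knowledge of the other bidders and trust in their rationality. They modelled it as a zero-sum game between Bidder~1, whose value for all the items is $B_1$, and an adversary with budget $B_2$. When her valuation is XOS and $B_2\le B_1$, they showed that she can secure $(\sqrt{B_1}-\sqrt{B_2})^2$, and that no larger amount works for the whole class.

A bidder, however, has one valuation, and the worst case over a class may say little about it. If $B_2=B_1/4$, the class guarantee is $B_1/4$. Yet a bidder who wants one particular item can secure $3B_1/4$, and a bidder who wants any one of many items can secure almost $B_1$. If the items are complements, the class guarantee does not apply at all. To advise a particular bidder we have to solve her particular game.

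This looks difficult. The game has $2^m$ histories, and at each history its value is a function of the adversary's remaining budget. With three items of equal additive value, the function at the root already has seven linear pieces~\cite{NRV}. A polynomial-time bidder can inspect only a tiny fraction of her own valuation, while the adversary may know all of it. Nor would it be enough to estimate the value of each subgame to within $\eps$, since such errors can accumulate over the $m$ rounds.

We show that the problem nevertheless has a polynomial-time approximation scheme, with additive error $\eps B_1$. The only assumption on the valuation is monotonicity, and the only access to it is by value queries. We also show that the scheme cannot be made fully polynomial.

\subsection{Related Literature}

The closest work is~\cite{NRV}, whose game we study. Besides the XOS bound, it treats subadditive valuations on identical items, and simultaneous auctions. Equilibria of sequential auctions are studied by Paes Leme, Syrgkanis and Tardos~\cite{PST} and, for identical items with budgets, by Huang, Devanur and Malec~\cite{HDM}.

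Safe strategies against budgeted opponents also arise when money has no value of its own. Babaioff and Feige~\cite{BF} analyze such a game, in which the winner of each round selects an item, for additive valuations. They show that exactly optimal play is weakly NP-hard. They obtain polynomial-time strategies, at a small additive loss, by passing to valuations in which all but a constant number of items have equal value. Fikioris et al.~\cite{FKKMT} give a simple rule that wins a nearly budget-proportional number of identical items. We know of no earlier approximation scheme for general combinatorial valuations in any of these games.

Lazarus et al.~\cite{LLPSU} studied games in which the right to move is auctioned. If the winner pays the loser (\emph{Richman} bidding), then the game is equivalent to one in which a fair coin decides who moves. For games of selecting elements, Peres et al.~\cite{PSSW} showed that the value of the coin-tossing game is the expected value of a random subset, so it can be estimated by sampling. Our rule for a single round, Lemma~\ref{lem:round}, is a variant of the Richman bid. If the winner pays the seller (\emph{poorman} bidding), as in an auction, the equivalence fails for finite games. Avni, Henzinger and Ibsen-Jensen~\cite{AHI} recovered it, with a biased coin, for strongly connected mean-payoff games. Our dual can be viewed as a replacement for the equivalence in finite auctions, with a coin whose bias changes over time.

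Our algorithm uses the method of Chen and Goldberg~\cite{CG} for optimal stopping, which builds on the martingale duality of Rogers~\cite{Rog} and of Haugh and Kogan~\cite{HK}. Lemma~\ref{lem:stop} is their construction, adapted so that one set of samples works for all histories at once.

\subsection{Overview and Results}

Section~\ref{s:model} defines the game and its dual solutions, which we call \emph{plans}. A plan is a random bundle together with a martingale, its \emph{level}. The level measures what Bidder~1 would give to remove the adversary's budget, and it determines the odds of winning each item. Section~\ref{s:example} gives examples.

Section~\ref{s:ptas} contains the main result. For every monotone valuation and every budget, Bidder~1 can, with high probability, come within $\eps B_1$ of her optimal guarantee in time $(m/\eps)^{O(\eps^{-25})}$ (Theorem~\ref{thm:main}). The idea is that some near-optimal plan has a bounded level. A bounded martingale makes only $\mathrm{poly}(1/\eps)$ noticeable moves, however many items there are. Between two moves the items can be treated as independent coin tosses, and the choice of when to move is an optimal stopping problem. The game of depth $m$ is thereby replaced by a bounded number of nested stopping problems. The same algorithm approximates, to within a factor $1-\eps$, the threshold budget of the poorman game in which Bidder~1 must win a bundle from an upward-closed family (Corollary~\ref{cor:poorman}).

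Section~\ref{s:classes} turns to complement-free valuations. For a submodular bidder with small item values, a constant level is asymptotically optimal. This gives a closed formula that does not depend on the order of sale (Theorem~\ref{thm:submodular}). For XOS bidders the choice of martingale can encode a search problem, and $2^{\Omega(1/\sqrt\eps)}$ value queries are necessary (Theorem~\ref{thm:hard}).

The exponent in our running time is far too large for practical use, and we have not tried to reduce it. We do not know whether time $2^{\mathrm{poly}(1/\eps)}\cdot\mathrm{poly}(m)$ is achievable.

\section{The Model}\label{s:model}

\subsection{Auctions, Valuations and Queries}

The items $I=\{a_1,\dots,a_m\}$ are sold in this order by first-price or second-price auctions, with non-negative bids and arbitrary tie-breaking. Bidder~1 has a monotone valuation $v$, normalized so that $v(\emptyset)=0$ and $v(I)=1$. Her \emph{profit} is her value for the items she wins minus her payments. The valuation is \emph{submodular} if marginal values are non-increasing, and \emph{XOS} if it is a maximum of non-negative additive functions. A \emph{value query} returns $v(S)$ for a given $S$. We charge unit cost for a value query, an arithmetic operation, or a toss of a biased coin.

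A \emph{history} is a string $h\in\{0,1\}^t$ with $0\le t\le m$, in which $1$ marks an item won by Bidder~1. We identify $h$ with the set of these items and write $|h|=t$ for its length. We write $h\preceq x$ if $h$ is a prefix of $x$. For histories of equal length, $g\ge h$ is meant coordinatewise.

\subsection{The Budgeted Adversary}

As in~\cite{NRV}, the adversary has a known budget $B=B_2/B_1$ and never bids more than he has left. The \emph{risk-free profit} $\pi^*=\pi^*(v,B)$ is the supremum of the expected profits that Bidder~1 can guarantee against him with a possibly randomized strategy. We allow every $B>0$, since the game need not be trivial when $B\ge1$.

Our strategies observe only whether Bidder~1 wins, and they rely on just two facts. If she wins, she pays at most her bid. If she loses, a rival pays at least her bid. They therefore work under both price rules, and against any number of rivals with total budget $B$.

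\subsection{Price Trees and Plans}

A \emph{price tree} assigns a price $p(h)\ge0$ to each history of length less than $m$. For a history $x$, let
\[
P_1(x)=\sum_{h:\,h1\preceq x}p(h),\qquad P_2(x)=\sum_{h:\,h0\preceq x}p(h).
\]
The tree is \emph{affordable} if $P_2(x)\le B$ for all $x$. The adversary can then bid $p(h)$ at every history $h$, and Bidder~1 pays at least $P_1(x)$ to obtain $x$. Hence
\begin{equation}\label{eq:V}
\pi^*\ \le\ V:=\min_{p\text{ affordable}}\ \max_{x\in\{0,1\}^m}\big(v(x)-P_1(x)\big).
\end{equation}

A \emph{plan} is a finitely supported random pair $(X,Y)\in\{0,1\}^m\times\mathbb{R}_{\ge0}$ such that
\begin{equation}\label{eq:plan}
B\cdot\Pr[h1\preceq X]\ \le\ \E\big[Y\cdot\one_{h0\preceq X}\big]\qquad\text{for all $h$ with $|h|<m$}.
\end{equation}
Its \emph{worth} is $\E[v(X)-Y]$, and its \emph{level} at $h$ is $L(h)=\E[Y\mid h\preceq X]$. The levels along $X$ form a martingale. If $p$ is affordable, then multiplying (\ref{eq:plan}) by $p(h)/B$ and summing gives $\E[P_1(X)]\le\E[YP_2(X)]/B\le\E[Y]$. So every plan has worth at most $V$.

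Throughout, we write
\[
q(y)=\frac{y}{B+y}.
\]
For $q\in[0,1]$, we let $F(q)$ be the expected value of a set that contains each item independently with probability~$q$. Table~\ref{tab:results} lists our results in this notation.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
Valuation Class & Result\\
\hline\hline
Monotone, any $B>0$ & profit $\pi^*-\eps$ in randomized time $(m/\eps)^{O(\eps^{-25})}$\\
\hline
XOS, $B=\frac1{21}$ & profit $\pi^*-\eps$ needs $2^{\Omega(1/\sqrt\eps)}$ value queries\\
\hline
Submodular, item values at most $\kappa$ & $\pi^*=\sup_q\big(F(q)-\frac{q}{1-q}B\big)+O(\kappa^{1/6})$\\
\hline
\end{tabular}
\caption{The Risk-Free Profit of a Given Valuation}\label{tab:results}
\end{table}

\section{Example: Constant and Changing Levels}\label{s:example}

We will prove that $\pi^*$ is the supremum of the worths of all plans. Three examples show what good plans look like.\medskip

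\noindent{\tt A Constant Level.} Let $Y=y$ always, and let $X$ contain each item independently with probability $q=q(y)$. Then (\ref{eq:plan}) holds with equality, and the worth is
\begin{equation}\label{eq:const}
F(q)-\frac{q}{1-q}\,B.
\end{equation}
An XOS valuation has $F(q)\ge q$. For $B<1$, the choice $q=1-\sqrt B$ recovers the bound $(1-\sqrt B)^2$ of~\cite{NRV}.\medskip

\noindent{\tt One Item.} Let $m=1$ and $B<1$, so that $\pi^*=1-B$. A constant level gives only $(1-\sqrt B)^2$. Instead, let $(X,Y)=(1,0)$ with probability $1-\eta$, and let $(X,Y)=(0,B(1-\eta)/\eta)$ otherwise. This plan has worth $(1-\eta)(1-B)$. So the level may have to jump when an important item is sold.\medskip

\noindent{\tt Two Blocks.} Let $B=\frac14$, and split the items into two long consecutive blocks. Let $v$ be the larger of the fractions won in the two blocks. This valuation is XOS and all its items are small. Constant levels give $\frac14+o(1)$. Now use level $\frac14$ in the first block, and toss a fair coin to choose level $0$ or $\frac12$ for the second. Since $q(\frac14)=\frac12$ and $q(\frac12)=\frac23$, the worth is at least $\frac12\cdot\frac12+\frac12\cdot\frac23-\frac14=\frac13$. So the level may have to move even when no single item matters.

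\section{An Approximation Scheme for Monotone Valuation Functions}\label{s:ptas}

\begin{theorem}\label{thm:main}
Let $v$ be monotone and normalized, let $B>0$, and let $\eps\in(0,\frac12]$. There is an algorithm that draws a set of random samples and then deterministically computes a number $\hat\pi$ and a bid in each round. It accesses $v$ only by value queries and takes total time $(m/\eps)^{O(\eps^{-25})}$. With probability at least $1-2^{-m/\eps}$, we have $\hat\pi\ge\pi^*-\eps$ and the bids earn at least $\hat\pi$ against every adversary, even one who knows the samples.

Moreover, under both price rules, $\pi^*$ equals $V$ and equals the supremum of the worths of all plans.
\end{theorem}

We prove the theorem with error $14\eps$ when $1/\eps\ge10$ is an integer. Rescaling $\eps$ then gives the statement. Section~\ref{ss:dual} finds a near-optimal plan with bounded levels. Sections~\ref{ss:tools} and~\ref{ss:alg} build the algorithm. Section~\ref{ss:sound} shows that Bidder~1 can earn $\hat\pi$, and Section~\ref{ss:complete} shows that $\hat\pi\ge V-14\eps$.

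\subsection{A Plan with Bounded Levels}\label{ss:dual}

\begin{lemma}\label{lem:plan}
For every $\eps\in(0,\frac12]$ there is a plan of worth at least $V-3\eps$ with the following properties. Every history $h$ has positive probability, and $L(h)\in[\eps,1/\eps]$. If $|h|<m$, then given $h\preceq X$ the next item is won with probability exactly $q(L(h0))$.
\end{lemma}

\begin{proof}
Maximize the worth over plans with $Y\in\{\eps,1/\eps\}$. This is a linear program in the distribution of $(X,Y)$. It is feasible, since we may take $X=\emptyset$, and its optimum $w$ is at most $1$. By linear programming duality there is a price tree $p$ such that
\begin{equation}\label{eq:lp}
v(x)-P_1(x)+y\left(\frac{P_2(x)}{B}-1\right)\le w\qquad\forall x\in\{0,1\}^m,\ y\in\{\eps,1/\eps\}.
\end{equation}
Taking $y=\eps$ gives $v(x)-P_1(x)\le w+\eps$ for all $x$. In particular $w+\eps\ge0$. Next, let $h$ be a history with $P_1(h)<1$. Taking $y=1/\eps$ and $x=h0\cdots0$ gives $P_2(h)\le P_2(x)\le(1+2\eps)B$.

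Define $p'(h)=p(h)/(1+2\eps)$ if $P_1(h)<1$, and $p'(h)=0$ otherwise. Given $x$, let $h$ be its longest prefix with $P_1(h)<1$. Either $h=x$, or the next bit of $x$ is $1$ and all later prices in $p'$ are zero. Thus $P_2'(x)=P_2(h)/(1+2\eps)\le B$, so $p'$ is affordable. Also $P_1'(x)\ge\min(1,P_1(x))-2\eps$. Since $v\le1$, it follows that $V\le w+3\eps$.

Among the optimal plans, take one that maximizes the expected number of items won. Suppose that (\ref{eq:plan}) is strict at some $h$, so that $\Pr[h0\preceq X]>0$. Whenever $h0\preceq X$, change the bit following $h$ to $1$ with a small independent probability $\eta$, keeping $Y$ and all other bits. The constraint at $h$ still holds. For each string $g$, the constraint at $h0g$ is scaled by $1-\eta$, and the constraint at $h1g$ has $\eta$ times the old constraint at $h0g$ added to it. No other constraint changes. By monotonicity the worth does not fall, which contradicts our choice.

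So every constraint is tight. As $Y>0$, a history of positive probability has two children of positive probability. Tightness at $h$ then says that the odds of winning the next item are $L(h0)/B$.
\end{proof}

\subsection{Two Tools}\label{ss:tools}

The first tool turns one step of a plan into a bid. In its application, $\phi$ is the profit promised by a possible continuation and $y$ is the level of that continuation. The bit $x$ records whether the continuation needs the current item.

\begin{lemma}\label{lem:round}
Let $(x,y,\phi)\in\{0,1\}\times\mathbb{R}_{\ge0}\times\mathbb{R}$ be a finitely supported random triple with $B\Pr[x=1]\le\E[y\one_{x=0}]$. Let $b=\max\phi-\E[\phi]\ge0$. Then some triple in the support has $x=0$ and $\phi+yb/B\ge\E[\phi]$.
\end{lemma}

\begin{proof}
Since $B>0$, we have $\Pr[x=0]>0$. Moreover,
\[
\E\big[\one_{x=0}(\phi-\E[\phi]+yb/B)\big]\ \ge\ \E\big[\one_{x=0}(\phi-\E[\phi])\big]+b\Pr[x=1]\ \ge\ \E\big[\phi-\E[\phi]\big]=0.\qedhere
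\]
\end{proof}

The second tool is the construction of Chen and Goldberg~\cite{CG}. Let $\omega$ be a string of $n$ independent biased bits. Let $Z$ assign a \emph{reward} in $[-\infty,1]$ to each string of length at most $n$, with $Z\ge0$ on strings of length $n$. Draw $J$ independent batches, numbered $0,\dots,J-1$, each of $N$ independent samples of $\omega$. Set $M^0\equiv1$ and
\[
G_j(\omega)=\min_{\alpha\preceq\omega}\big(M^j(\alpha)-Z(\alpha)\big),\qquad M^{j+1}(\alpha)=M^j(\alpha)-\hat G_j(\alpha).
\]
Here $\hat G_j(\alpha)$ is the average of $G_j$ over batch $j$, after the first $|\alpha|$ bits of each sample have been overwritten by~$\alpha$. We call $M=M^J-1/J$ the \emph{envelope} of $Z$.

\begin{lemma}\label{lem:stop}
The envelope has the following properties.
\begin{itemize}
\item[(a)] $M\ge Z-1/J$ everywhere.
\item[(b)] Every string of length $n$ has a prefix $\alpha$ with $M(\alpha)\le Z(\alpha)$.
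\item[(c)] For any $\delta>0$, with probability at least $1-J2^{n+2}e^{-2N\delta^2/J^2}$ there is a martingale $M^*$, with respect to the bits of $\omega$, such that $|M-M^*|\le\delta$ everywhere.
\item[(d)] One value of $M$ can be computed with $(O(N(n+1)))^J$ operations and evaluations of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $Z\le M^j\le1$, as holds for $j=0$. Then $G_j\in[0,1]$ and $\hat G_j(\alpha)\le M^j(\alpha)-Z(\alpha)$. Hence $Z\le M^{j+1}\le M^j$. This proves (a), and shows that $G_j$ is non-increasing in $j$.

On strings of length $n$ we have $\hat G_j=G_j$. Therefore $J\cdot G_J(\omega)\le\sum_{j<J}G_j(\omega)=1-M^J(\omega)\le1$, which is (b).

The function $G_j$ depends only on the batches before batch $j$. By Hoeffding's inequality and a union bound, with the stated probability $|\hat G_j(\alpha)-\E[G_j\mid\alpha]|\le\delta/J$ for all $j<J$ and all $\alpha$. Here $\E[\,\cdot\mid\alpha]$ averages over a random completion of $\alpha$. Then $M^*=1-1/J-\sum_{j<J}\E[G_j\mid\cdot\,]$ satisfies (c).

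Finally, one value of $M^{j+1}$ needs at most $N(n+1)+1$ values of each of $M^j$ and $Z$. This gives (d).
\end{proof}

\subsection{The Algorithm}\label{ss:alg}

Set
\[
K=24\eps^{-12},\qquad J=5K/\eps,\qquad \gamma=1/J,\qquad \delta=\gamma/m.
\]
Let $\Gamma$ be the set of multiples of $\gamma$ in $[2\eps,2/\eps]$, and let $\Theta=\{\gamma,2\gamma,\dots,1\}$. We write $\up z$ for $z$ rounded up to a multiple of $\gamma$.\medskip

\noindent{\tt Active and Idle Rounds.} If $B$ is very small or very large, then one outcome of each round is rare. It will be important to confine this outcome to a few rounds, in which it is no longer rare. Let $x^\circ=1$ if $B\le1$, and let $x^\circ=0$ otherwise. Let $B_0=\min(B,1/B)$ and $\rho=\min(1,B_0/\eps^6)$. Define $u(y)$ and $r(y)$ by
\[
\rho\, u(y)+(1-\rho)x^\circ=q(y),\qquad r(y)=|q(y)-x^\circ|.
\]
An item that is won with probability $q(y)$ can now be generated in two steps. With probability $1-\rho$ the round is \emph{idle} and its outcome is $x^\circ$. Otherwise the round is \emph{active} and the item is won with probability $u(y)$. If $\eps^6\le B\le\eps^{-6}$ then every round is active, and the reader may wish to consider this case first.

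\begin{claim}\label{clm:u}
For $y\in[\eps,2/\eps]$, both $u(y)$ and $1-u(y)$ are at least $\eps^7/3$. If $\rho<1$ then $r(y)\le2\eps^5\rho$.
\end{claim}

\begin{proof}
We have $r=B/(B+y)$ if $B\le1$, and $r=y/(B+y)$ otherwise. In both cases $\eps B_0/3\le r\le2B_0/\eps$ and $1-r\ge\eps/3$. The numbers $u$ and $1-u$ are $r/\rho$ and $1-r/\rho$, in some order. Since $\rho\le B_0/\eps^6$, we get $r/\rho\ge\eps^7/3$. If $\rho=1$ then $1-r/\rho\ge\eps/3$. If $\rho<1$ then $r/\rho\le2\eps^5$.
\end{proof}

\noindent{\tt Phases.} We define numbers $W_k(g,y)\in[0,1]$ for $0\le k\le K$, histories $g$, and $y\in\Gamma$. Their intended meaning is this: if Bidder~1 holds $g$ and the adversary has at most $\beta B$ left, then she can secure about $W_k(g,y)-y\beta$, not counting her past payments. Let $W_0\equiv0$.

A \emph{phase} is a tuple $(k,g,y,\theta)$ with $1\le k\le K$ and $\theta\in\Theta$. It runs at the constant level $\ell=y-\eps$. The remaining $\eps$ is a reserve, which pays for raising the level when the phase ends. The parameter $\theta$ is an upper bound on $\beta$, and is the price of using the reserve.

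The random string of the phase has two bits $A_s,e_s$ for each round $s>|g|$, in this order. All bits are independent, with $\Pr[A_s=1]=\rho$ and $\Pr[e_s=1]=u(\ell)$. The outcome of round $s$ is $e_s$ if $A_s=1$, and is $x^\circ$ otherwise. Thus each string $\alpha$ of even length extends $g$ to a history $g_\alpha$. The rewards are as follows.
\begin{itemize}
\item If $\alpha$ has full length, then $Z(\alpha)=v(g_\alpha)$.
\item If $\alpha$ has even length but not full length, then
\begin{equation}\label{eq:Z}
Z(\alpha1)=\max\Big\{u\,W_{k-1}(g_\alpha1,y_1)+(1-u)\,W_{k-1}(g_\alpha0,y_0)-\theta(\bar y-\ell)\Big\},
\end{equation}
where $\bar y=uy_1+(1-u)y_0$. The maximum is over all $y_0,y_1\in\Gamma$ and $u\in[0,1]$ such that
\begin{equation}\label{eq:adm}
\bar y\ge\ell\qquad\text{and}\qquad B\big(\rho u+(1-\rho)x^\circ\big)\le\rho(1-u)y_0+(1-\rho)(1-x^\circ)\ell.
\end{equation}
An empty maximum is $-\infty$.
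\item All other rewards are $-\infty$.
\end{itemize}
So a phase can end early only in a round that has just been revealed to be active. Let $M_{k,g,y,\theta}$ be the envelope of $Z$. We define $W_k(g,y)$ to be the point of $[0,1]$ nearest to
\begin{equation}\label{eq:W}
\min_{\theta\in\Theta}\Big(M_{k,g,y,\theta}(\emptyset)+\eps(\theta-\gamma)\Big).
\end{equation}
The algorithm reports
\[
\hat\pi=\max_{y\in\Gamma}\big(W_K(\emptyset,y)-y\big)-2\gamma.
\]

\noindent{\tt Samples and Running Time.} For each pair $(k,y)$ we draw, once and for all, $J$ batches of $N$ strings covering all $m$ rounds. Every phase with this $k$ and $y$ uses the suffixes of these strings. The rewards of a phase depend only on batches with smaller $k$, so Lemma~\ref{lem:stop}(c) applies to it. There are at most $2^{m+1}K|\Gamma||\Theta|$ phases. Hence, for a suitable $N=O(m^3J^4/\eps)$, with probability at least $1-2^{-m/\eps}$ every envelope is within $\delta$ of a martingale. \emph{We assume this from now on.}

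Values are computed only when needed, by recursion. For fixed $y_0$ and $y_1$, the maximum in (\ref{eq:Z}) is a linear program in one variable. By Lemma~\ref{lem:stop}(d), one value of $W_k$, or of an envelope with index $k$, needs $(m/\eps)^{O(J)}$ operations, queries and values of $W_{k-1}$. Its total cost is therefore $(m/\eps)^{O(JK)}=(m/\eps)^{O(\eps^{-25})}$.

\subsection{The Bidding Strategy}\label{ss:sound}

Bidder~1 maintains a number $\beta\in[0,1]$ such that the adversary has at most $\beta B$ left. Initially $\beta=1$, and she subtracts $b/B$ whenever she loses with a bid $b$. She also maintains a \emph{position}. Each position has a history, a \emph{base} $c$ and a \emph{slope} $y$, and its \emph{promise} is $c-y\beta$. There are two kinds.
\begin{itemize}
\item An \emph{opening position} $(k,g,y)$ has history $g$, base $W_k(g,y)$ and slope $y$.
\item A \emph{running position} consists of a phase with $\theta\ge\beta$ and a string $\alpha$ of even length, such that $M>Z$ on every proper prefix of $\alpha$. It has history $g_\alpha$, base $M(\alpha)$ and slope $\ell$.
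\end{itemize}

\begin{claim}\label{clm:sound}
Suppose that $t$ items have been sold. Take a position whose history has length $t$, and suppose that Bidder~1 holds every item of this history. Then she can ensure that her final value minus her future payments is at least the promise minus $2\delta(m-t)$. Each bid takes time $(m/\eps)^{O(\eps^{-25})}$ to compute.
\end{claim}

\begin{proof}
We use backward induction on $t$.\medskip

\noindent{\tt Opening Positions.} If $W_k(g,y)=0$ then the promise is at most $0$, and she bids $0$ from now on. Otherwise $k\ge1$. Let $\theta$ be the least element of $\Theta$ with $\theta\ge\beta$. Then $\theta-\gamma\le\beta$, so (\ref{eq:W}) gives
\[
W_k(g,y)-y\beta\ \le\ M_{k,g,y,\theta}(\emptyset)+\eps\beta-y\beta\ =\ M_{k,g,y,\theta}(\emptyset)-\ell\beta.
\]
She moves to the running position of this phase with $\alpha=\emptyset$, and her promise does not fall. It therefore suffices to treat running positions.\medskip

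\noindent{\tt Running Positions.} If $t=m$, then Lemma~\ref{lem:stop}(b) gives $M(\alpha)\le Z(\alpha)=v(g_\alpha)$, and the promise is kept. Let $t<m$. We define a random successor position, whose history is $g_\alpha x$ for a bit $x$. Let $y'$ be its slope and let $\phi$ be its promise at the current $\beta$. We will ensure that
\begin{equation}\label{eq:succ}
B\Pr[x=1]\le\E[y'\one_{x=0}]\qquad\text{and}\qquad\E[\phi]\ge M(\alpha)-\ell\beta-2\delta.
\end{equation}

Suppose first that $M(\alpha1)>Z(\alpha1)$. Draw the next two bits $A,e$ of the phase, and take the running position $\alpha Ae$. Then $y'=\ell$ and $\Pr[x=1]=q(\ell)$, so the first part of (\ref{eq:succ}) holds with equality. The second part holds because $M$ is within $\delta$ of a martingale.

Suppose instead that $M(\alpha1)\le Z(\alpha1)$, and let $u,y_0,y_1$ attain (\ref{eq:Z}). If $A=0$, take the running position $\alpha0e$ as before. If $A=1$, take the opening position $(k-1,g_\alpha1,y_1)$ with probability $u$, and $(k-1,g_\alpha0,y_0)$ otherwise. The first part of (\ref{eq:succ}) is now the second condition in (\ref{eq:adm}). Since $\bar y\ge\ell$ and $\theta\ge\beta$,
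\[
\E[\phi\mid A=1]=Z(\alpha1)+\theta(\bar y-\ell)-\bar y\beta\ \ge\ M(\alpha1)-\ell\beta.
\]
Thus $\E[\phi]\ge(1-\rho)\E[M(\alpha0e)]+\rho M(\alpha1)-\ell\beta\ge M(\alpha)-2\delta-\ell\beta$, as required.

She bids $b=\max\phi-\E[\phi]$. If she wins, she pays at most $b$ and moves to a successor with the largest $\phi$. She holds every item of its history, whether $x$ is $0$ or $1$. If she loses, then $\beta$ falls by $b/B$, which raises each promise by $y'b/B$. She moves to the successor given by Lemma~\ref{lem:round}. In either case her new promise, minus her payment, is at least $\E[\phi]$. The claim follows from (\ref{eq:succ}) and induction. There are at most four successors, so the time bound follows from Section~\ref{ss:alg}.
\end{proof}

Starting from the best opening position $(K,\emptyset,y)$, Bidder~1 earns at least $W_K(\emptyset,y)-y-2\delta m=\hat\pi$.

\subsection{The Guarantee is Nearly Optimal}\label{ss:complete}

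Fix the plan $(X,Y)$ of Lemma~\ref{lem:plan}. It is used only in the analysis. Generate $X$ with active and idle rounds, so that an active round at history $h$ is won with probability $u(L(h0))$. Let $\Delta_s$ be the change of level in round $s$. The levels form a martingale in $[0,1/\eps]$, so
\begin{equation}\label{eq:qv}
\sum_s\E[\Delta_s^2]\le\eps^{-2}.
\end{equation}

We first replace the level by a martingale $z$ that moves only in active rounds. Let $z_0=\E[Y]+4\eps$. In round $s$, at history $h$, put $r=r(L(h0))$ and
\[
z_s-z_{s-1}=\begin{cases}
0&\text{if the round is idle},\\
\Delta_s&\text{if it is active and }X_s\ne x^\circ,\\
\frac{1-r}{\rho-r}\,\Delta_s&\text{if it is active and }X_s=x^\circ.
\end{cases}
\]
These cases have probabilities $1-\rho$, $r$ and $\rho-r$. Let $\Delta^\circ$ and $\Delta^\bullet$ be the values of $\Delta_s$ when $X_s=x^\circ$ and when $X_s\ne x^\circ$. Then $(1-r)\Delta^\circ+r\Delta^\bullet=0$. So the increment of $z$ has mean zero, even after we learn whether the round is active.

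The \emph{states} $(h,z)$ form a Markov chain. Call a state \emph{good} if $3\eps\le z-L(h)\le5\eps$, and \emph{bad} otherwise.

\begin{claim}\label{clm:track}
Every successor $(h',z')$ of a good state satisfies $2\eps\le z'-L(h')\le6\eps$. With probability at least $1-3\eps$ all states visited are good. Also $\sum_s\E[(z_s-z_{s-1})^2]\le2\eps^{-2}$.
\end{claim}

\begin{proof}
Let $\zeta_s=z_s-z_{s-1}-\Delta_s$, which is a martingale difference. If $\rho=1$ then $\zeta_s=0$. Otherwise, Claim~\ref{clm:u} gives $r/(\rho-r)\le3\eps^5$. In the three cases above, $\zeta_s$ equals $-\Delta^\circ$, $0$ and $\frac{1-\rho}{\rho-r}\Delta^\circ$. Hence
\[
|\zeta_s|\le\frac{1-r}{\rho-r}|\Delta^\circ|=\frac{r}{\rho-r}|\Delta^\bullet|\le3\eps^4\le\eps,
\]
which proves the first statement. Given the past, we have $\E[\Delta_s^2]=\frac{1-r}{r}(\Delta^\circ)^2$, and so
\[
\E[\zeta_s^2]=\frac{(1-\rho)(1-r)}{\rho-r}(\Delta^\circ)^2\le3\eps^5\,\E[\Delta_s^2].
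\]
By (\ref{eq:qv}), $\sum_s\E[\zeta_s^2]\le3\eps^3$. By the Doob--Kolmogorov inequality, the partial sums of the $\zeta_s$ leave $[-\eps,\eps]$ with probability at most $3\eps$. This is the second statement. The third follows from the triangle inequality, since $(1+\sqrt{3\eps^5})^2\le2$.
\end{proof}

In particular, $\up z\in\Gamma$ for every good state and for every successor of a good state.

Now start the chain from any state $(h,z^\circ)$. Call a round a \emph{switch} if it is active and at least one of its two possible outcomes would put $z$ at distance more than $\eps/2$ from $z^\circ$. After each switch, whatever its outcome, reset $z^\circ$ to the new value of $z$.

\begin{claim}\label{clm:few}
Starting from $(\emptyset,z_0)$, the probability of $K$ or more switches is at most $\eps$.
\end{claim}

\begin{proof}
Let $\tau_0=0$, and let $\tau_i$ be the round of the $i$th switch, or $m$ if there is none. A round is known to be a switch before its outcome is drawn. So, by Claim~\ref{clm:u}, given that the $i$th switch occurs we have $|z_{\tau_i}-z_{\tau_{i-1}}|>\eps/2$ with probability at least $\eps^7/3$. Martingale increments are orthogonal, and therefore
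\[
\frac{\eps^9}{12}\cdot\E[\text{number of switches}]\ \le\ \sum_i\E\big[(z_{\tau_i}-z_{\tau_{i-1}})^2\big]\ \le\ 2\eps^{-2}.
\]
The expected number of switches is thus at most $24\eps^{-11}=\eps K$. Markov's inequality completes the proof.
\end{proof}

For the chain started at $(h,z^\circ)$, let $\mathcal G_k$ be the event that all its states, including the first, are good and that there are fewer than $k$ switches. Put $U_k(h,z^\circ)=\E[v(X)\one_{\mathcal G_k}]$. The next claim says that the algorithm can imitate the plan, using one phase per switch.

\begin{claim}\label{clm:imitate}
If $(h,z^\circ)$ is good and $g\ge h$, then $W_k(g,\up{z^\circ})\ge U_k(h,z^\circ)-5k\gamma$ for $0\le k\le K$.
\end{claim}

\begin{proof}
We use induction on $k$. For $k=0$ both sides vanish. Let $k\ge1$, let $y=\up{z^\circ}$, and fix $\theta\in\Theta$. Consider the phase $(k,g,y,\theta)$, with level $\ell=y-\eps$, rewards $Z$ and envelope $M$.

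Run the chain until one of the following happens: (i) a switch is revealed, its outcome not yet drawn; (ii) a bad state is reached; (iii) the auction ends in a good state. Let $z^*$ be the value of $z$ at this moment. Up to and including this moment we have $|z-z^\circ|\le\eps/2$. Since $\gamma\le\eps/2$, this gives
\begin{equation}\label{eq:band}
\ell\le z\le\ell+\tfrac32\eps.
\end{equation}
By optional stopping, $\E[z^*]=z^\circ\le\ell+\eps$.

We generate the random string of the phase alongside the chain, using the same active rounds. In an idle round, draw $e_s$ independently. Consider an active round that is not a switch, at a good state with history $h'$. Its losing successor $(h'0,z')$ satisfies (\ref{eq:band}), so Claim~\ref{clm:track} gives $L(h'0)\le z'-2\eps<\ell$. The function $u$ is increasing, so we can couple $e_s$ and $X_s$ to have $e_s\ge X_s$. Thus the history of the phase always contains the history of the chain.

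Let $\alpha^*$ be the string generated when the chain stops. In case (ii), complete it to full length with fresh random bits. Every bit has the correct distribution given the whole past, so optional stopping applies to the martingale $M^*$. With Lemma~\ref{lem:stop}(a), we obtain
\begin{equation}\label{eq:MZ}
M(\emptyset)\ \ge\ \E[M(\alpha^*)]-2\delta\ \ge\ \E[Z(\alpha^*)]-3\gamma.
\end{equation}

In case (ii) we have $Z(\alpha^*)\ge0$. In case (iii) we have $Z(\alpha^*)\ge v(X)$, by monotonicity. In case (i), let $(h',z^*)$ be the current state. Let $(h'0,z^{(0)})$ and $(h'1,z^{(1)})$ be its successors in an active round. In (\ref{eq:Z}) choose
\[
u=u(L(h'0)),\qquad y_0=\up{z^{(0)}},\qquad y_1=\up{z^{(1)}}.
\]
Then $z^*\le\bar y\le z^*+\gamma$, so $\bar y\ge\ell$ by (\ref{eq:band}). The second condition in (\ref{eq:adm}) would hold with equality if $y_0$ and $\ell$ were both replaced by $L(h'0)$. We have $y_0\ge L(h'0)$ by Claim~\ref{clm:track}. The coefficient of $\ell$ is non-zero only if $\rho<1$ and $x^\circ=0$. In that case $(h'0,z^*)$ is also a successor, so $L(h'0)\le z^*-2\eps<\ell$. Hence (\ref{eq:adm}) holds.

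Apply the induction hypothesis to each good successor. For a bad successor, $U_{k-1}=0\le W_{k-1}$. So in case (i),
\[
Z(\alpha^*)\ \ge\ u\,U_{k-1}(h'1,z^{(1)})+(1-u)\,U_{k-1}(h'0,z^{(0)})-5(k-1)\gamma-\theta(z^*+\gamma-\ell).
\]
The two subtracted terms are non-negative in all three cases, by (\ref{eq:band}). Taking expectations and using the Markov property,
\[
\E[Z(\alpha^*)]\ \ge\ U_k(h,z^\circ)-5(k-1)\gamma-\theta(\eps+\gamma).
\]
Together with (\ref{eq:MZ}), this yields $M(\emptyset)+\eps(\theta-\gamma)\ge U_k(h,z^\circ)-5k\gamma$. This holds for every $\theta$, and $U_k\le1$. The claim follows from (\ref{eq:W}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claims~\ref{clm:track} and~\ref{clm:few}, $U_K(\emptyset,z_0)\ge\E[v(X)]-4\eps$. Also $5K\gamma=\eps$ and $\up{z_0}\le\E[Y]+5\eps$. Claim~\ref{clm:imitate} and Lemma~\ref{lem:plan} now give
\[
\hat\pi\ \ge\ \E[v(X)]-5\eps-(\E[Y]+5\eps)-2\gamma\ \ge\ V-14\eps.
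\]
By Claim~\ref{clm:sound}, Bidder~1 earns at least $\hat\pi$ within the stated time. With (\ref{eq:V}), we have $V-14\eps\le\hat\pi\le\pi^*\le V$. Letting $\eps\to0$ shows that $\pi^*=V$. Every plan has worth at most $V$, and Lemma~\ref{lem:plan} gives plans whose worths tend to $V$.
\end{proof}

For an XOS valuation and a fixed $B<1$ we have $\pi^*\ge(1-\sqrt B)^2$. In that case the theorem is also a multiplicative approximation scheme.

\subsection{Bidding with a Hard Budget}

Suppose now that Bidder~1 has a hard budget of $1$ and no use for leftover money. The auctions are first-price, and ties go to the adversary. She wants a bundle in an upward-closed family $\mathcal F$, with $\emptyset\notin\mathcal F$ and $I\in\mathcal F$. For example, $\mathcal F$ may consist of the bundles that reach a target value. The \emph{threshold} $T$ of this poorman game is the supremum of the budgets $B$ against which she can force such a bundle.

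\begin{corollary}\label{cor:poorman}
Let $\eps\in(0,\frac12]$. Using membership queries to $\mathcal F$ and time $(m/\eps)^{O(\eps^{-25})}$, one can, with probability at least $1-2^{-m/\eps}$, find a budget $B\in[(1-\eps)T,T]$ and play a strategy that forces a bundle in $\mathcal F$ against it.
\end{corollary}

\begin{proof}
If $B<1/m$, she wins every item by bidding $1/m$. If $B\ge m$, the adversary wins every item by bidding $1$. So $T\in[1/m,m]$.

Let $v$ be the indicator function of $\mathcal F$. If $B<B'<T$, scale a winning strategy against $B'$ by the factor $B/B'$. The result wins against $B$ and spends at most $B/B'$. Hence $\pi^*(v,B)\ge1-B/T$. Conversely, a deterministic strategy with a positive guarantee always obtains a bundle in $\mathcal F$ and spends less than $1$. It also never bids more than she has left, because the adversary could let such a bid win.

Apply Theorem~\ref{thm:main}, with accuracy $\eps/4$, to each budget $B=(1-\eps/2)^i m\ge1/(4m)$ with $i\ge0$. Return the largest one with $\hat\pi>0$. One of these budgets lies in $[(1-\eps)T,(1-\eps/2)T]$, and it has $\hat\pi\ge\eps/4$. There are at most $1+3m/\eps$ runs, so a union bound gives the stated probability.
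\end{proof}

\section{Bounds for Submodular and XOS Valuation Functions}\label{s:classes}

The dual description also tells us when the full algorithm is needed. We show that a submodular bidder with small items gains almost nothing from a changing level, whereas an XOS bidder may need to find one particular martingale among exponentially many.

\subsection{A Formula for Submodular Valuations with Small Items}

\begin{theorem}\label{thm:submodular}
Let $v$ be monotone, submodular and normalized, with $v(\{a\})\le\kappa$ for every item $a$. Then for every $B>0$ and every order of sale,
\[
0\ \le\ \pi^*(v,B)-\sup_{0\le q<1}\Big(F(q)-\frac{q}{1-q}B\Big)\ \le\ 6\kappa^{1/6}.
\]
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{eq:const}) and Theorem~\ref{thm:main}. For the second, put $\eps=\kappa^{1/6}$. We may assume that $\eps\le\frac16$. Take the plan of Lemma~\ref{lem:plan}.

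Let $\phi(h,y)$ be the expected value of $h$ together with a random set that contains each later item independently with probability $q(y)$. For a monotone submodular function, this expectation is non-decreasing and concave in the inclusion probability~\cite{CCPV}. The function $q$ is increasing and concave, so $\phi(h,\cdot)$ is non-decreasing and concave. So is its moving average
\[
\Phi(h,y)=\frac1\eps\int_y^{y+\eps}\phi(h,s)\,ds.
\]
We bound the expected growth of $\Phi(h,L(h))$ along the plan.

Fix $h$ with $|h|<m$. Write $y=L(h)$, $y_0=L(h0)$ and $y_1=L(h1)$. Let $p=q(y_0)$ be the probability of winning the next item, and let $\mu=v(h1)-v(h)\le\kappa$. By submodularity, $0\le\phi(h1,\cdot)-\phi(h0,\cdot)\le\mu$. Hence $D=\Phi(h1,\cdot)-\Phi(h0,\cdot)$ takes values in $[0,\mu]$ and is $(\mu/\eps)$-Lipschitz. We have
\begin{align*}
\Phi(h,y)&\ge\Phi(h0,y)+q(y)D(y),\\
p\,\Phi(h1,y_1)+(1-p)\,\Phi(h0,y_0)&\le\Phi(h0,y)+p\,D(y_1).
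\end{align*}
The first line holds because $q$ is increasing, and the second because $\Phi(h0,\cdot)$ is concave. Moreover,
\[
|p-q(y)|=\frac{(1-p)|y_0-y|}{B+y}=\frac{p|y_1-y|}{B+y}\le\frac{p|y_1-y|}{\eps}.
\]
The expected growth in this round is therefore at most $p\,D(y_1)-q(y)D(y)\le\frac{2}{\eps}\,p\,\mu\,|y_1-y|$.

Let $\mu_s$ and $\Delta_s$ be the marginal value and the change of level in round $s$. Then $\sum_sX_s\mu_s^2\le\kappa\,v(X)\le\kappa$. Summing over the rounds, and using the Cauchy--Schwarz inequality and (\ref{eq:qv}), we get
\[
\E[v(X)]-\Phi(\emptyset,\E[Y])\ \le\ \frac2\eps\,\E\Big[\sum_sX_s\mu_s|\Delta_s|\Big]\ \le\ \frac{2\sqrt\kappa}{\eps^2}\ =\ 2\eps.
\]
Put $y'=\E[Y]+\eps$. Then $\Phi(\emptyset,\E[Y])\le F(q(y'))$, and so $\pi^*\le\E[v(X)-Y]+3\eps\le F(q(y'))-y'+6\eps$. Since $y'=Bq(y')/(1-q(y'))$, the theorem follows.
\end{proof}

The corresponding strategy is simple. For a constant level $y$, the bid of Lemma~\ref{lem:round} at history $h$ is $(1-q(y))\,(\phi(h1,y)-\phi(h0,y))$. That is, Bidder~1 bids a fixed fraction of the item's expected marginal value. For additive valuations $F(q)=q$, and for $B<1$ the formula becomes $(1-\sqrt B)^2$, the limit found in~\cite{NRV} for items of equal value.

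\subsection{The XOS Lower Bound}

\begin{theorem}\label{thm:hard}
Let $B=\frac1{21}$ and let $\eps$ be sufficiently small. Consider a randomized algorithm that, for every normalized XOS valuation and with probability at least $\frac23$, estimates $\pi^*$ to within $\eps$. It makes $2^{\Omega(1/\sqrt\eps)}$ value queries in the worst case on instances with $m=O(\eps^{-8})$ items. The same holds for an algorithm that plays a strategy guaranteeing $\pi^*-\eps$. If the XOS valuation is given by a circuit and $1/\eps$ is given in unary, then estimating $\pi^*$ to within $\eps$ is NP-hard.
\end{theorem}

We first build a valuation for which many plans have nearly the same worth. We then add a small bonus for plans whose level moves at a hidden set of times.\medskip

\noindent{\tt The Base Valuation.} Let $d\ge2$, let $\eta=1/(25d^2)$, and let $n=Cd^8$ for a large integer constant $C$. There are $m=n^2$ items, divided into $n$ consecutive \emph{blocks} of size $n$. The blocks are divided into $d$ consecutive \emph{groups} of equal size. For a set $S$, let $x_j(S)$ be the fraction of block $j$ that it contains, and let $\bar x_i(S)$ be the fraction of group $i$. Define
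\[
\psi(x)=\frac{x}{\max(1-x,\frac14)},\qquad\Psi(S)=\frac1n\sum_{j=1}^n\psi(x_j(S)).
\]
The slope of $\psi$ on $[0,1]$ lies between $1$ and $16$. So all marginal values of $\Psi$ lie in $[1/m,16/m]$. Also $\Psi(I)=4$.\medskip

\noindent{\tt The Bonus.} For $\sigma\in\{0,1\}^d$, a \emph{$\sigma$-walk} is a sequence $w_0=1,w_1,\dots,w_d$ with $|w_i-w_{i-1}|=\sigma_i/(2d)$. Its entries lie in $[\frac12,\frac32]$. Its \emph{profile} is the vector with entries $w_i/(1+w_i)$ for $1\le i\le d$. Define
\[
f_\sigma(S)=\max\Big(0,\ \eta-\min_{\sigma\text{-walks }w}\ \frac1d\sum_{i=1}^d\Big|\bar x_i(S)-\frac{w_i}{1+w_i}\Big|\Big).
\]
One item changes $f_\sigma$ by at most $1/m$, and $f_\sigma(\emptyset)=f_\sigma(I)=0$. Two distinct walks differ by at least $1/(2d)$ in some entry. Their profiles then differ there by at least $\frac4{25}\cdot\frac1{2d}=2d\eta$. A walk determines its $\sigma$. Hence, for each $S$,
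\begin{equation}\label{eq:unique}
f_\sigma(S)>0\text{ for at most one }\sigma.
\end{equation}
For $\Sigma\subseteq\{0,1\}^d$, let $v_\Sigma(\emptyset)=0$ and
\[
v_\Sigma(S)=\frac1{21}\Big(17+\Psi(S)+\max_{\sigma\in\Sigma}f_\sigma(S)\Big)\qquad\text{for }S\ne\emptyset,
\]
where the maximum is $0$ if $\Sigma$ is empty.

\begin{claim}
The valuation $v_\Sigma$ is monotone, normalized and XOS.
\end{claim}

\begin{proof}
We have $v_\Sigma(I)=1$. Adding an item to a non-empty set raises the value by an amount in $[0,\frac{17}{21m}]$, so $v_\Sigma$ is monotone. Let $\emptyset\ne S'\subseteq S$. Since $v_\Sigma(S)\ge\frac{17}{21}$,
\[
v_\Sigma(S')\ \ge\ v_\Sigma(S)-\frac{17\,|S\setminus S'|}{21m}\ \ge\ \frac{|S'|}{|S|}\,v_\Sigma(S).
\]
Consider the additive function that gives $v_\Sigma(S)/|S|$ to each item of $S$ and $0$ to the others. It is at most $v_\Sigma$ everywhere, and it equals $v_\Sigma$ at $S$. So $v_\Sigma$ is the maximum of these functions.
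\end{proof}

\begin{claim}\label{clm:yes}
If $\Sigma\ne\emptyset$, then $21\,\pi^*(v_\Sigma,B)\ge17+\frac34\eta$.
\end{claim}

\begin{proof}
Take $\sigma\in\Sigma$ and draw a $\sigma$-walk with independent fair signs. Given the walk, put each item of group $i$ into $X$ independently with probability $w_i/(1+w_i)$. Let $Y=Bw_d$. For a round $s$ in group $i$, condition on the earlier rounds and on $w_1,\dots,w_i$. Then $Y(1-X_s)$ and $BX_s$ both have mean $Bw_i/(1+w_i)$. So $(X,Y)$ is a plan, and $21\,\E[Y]=1$.

Given the walk, each $x_j(X)$ and each $\bar x_i(X)$ has expected distance at most $1/(2\sqrt n)$ from its mean. Also $\psi(w_i/(1+w_i))=w_i$. Thus $\E[\Psi(X)]\ge1-8/\sqrt n$ and $\E[f_\sigma(X)]\ge\eta-1/\sqrt n$. Finally, $\Pr[X=\emptyset]\le(2/3)^m$. So $21$ times the worth is at least $17+\eta-9/\sqrt n-17(2/3)^m$. This is at least $17+\frac34\eta$ when $C$ is large. The claim follows from Theorem~\ref{thm:main}.
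\end{proof}

\begin{claim}\label{clm:no}
$21\,\pi^*(v_\emptyset,B)\le17+\frac14\eta$.
\end{claim}

\begin{proof}
Take the plan of Lemma~\ref{lem:plan} with parameter $n^{-1/4}$. Let $\lambda_s$ be $21$ times the level after round $s$. This is a martingale with values in $[0,\Lambda]$, where $\Lambda=21n^{1/4}$. By the lemma, the variables $D_s=X_s-\lambda_s(1-X_s)$ are martingale differences, and $|D_s|\le\Lambda$. Writing $x_j=x_j(X)$, put
\[
R_j=x_j-\lambda_{jn}(1-x_j)=\frac1n\sum_{s\in\text{block }j}D_s+\frac1n\sum_{s\in\text{block }j}(\lambda_s-\lambda_{jn})(1-X_s).
\]
The first average has $L^2$ norm at most $\Lambda/\sqrt n$. The second has $L^2$ norm at most $\nu_j=\|\lambda_{jn}-\lambda_{(j-1)n}\|_2$, and $\sum_j\nu_j^2\le\Lambda^2$. Hence $\frac1n\sum_j\E|R_j|\le2\Lambda/\sqrt n$.

Now $x_j\le\lambda_{jn}\max(1-x_j,\frac14)+|R_j|$, so $\psi(x_j)\le\lambda_{jn}+4|R_j|$. It follows that $\E[\Psi(X)]\le21\,\E[Y]+168n^{-1/4}$. The plan has worth at least $\pi^*-3n^{-1/4}$, and so $21\pi^*\le17+231n^{-1/4}$. This is at most $17+\frac14\eta$ when $C$ is large.
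\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $d$ be the largest integer with $\eta>84\eps$. Then $d=\Theta(1/\sqrt\eps)$ and $m=O(\eps^{-8})$. By Claims~\ref{clm:yes} and~\ref{clm:no}, we have $\pi^*(v_\Sigma,B)>\pi^*(v_\emptyset,B)+2\eps$ for every non-empty $\Sigma$.

Suppose an algorithm makes at most $Q$ queries. Fix its coins and run it on $v_\emptyset$. By (\ref{eq:unique}), it behaves in the same way on $v_{\{\sigma\}}$ for all but at most $Q$ strings $\sigma$. Averaging over the coins and over $\sigma$, an estimation algorithm must have $Q\,2^{-d}\ge\frac13$.

For a bidding algorithm, let the adversary use an optimal price tree for $v_\emptyset$, and count the final bundle as one more query. For all but at most $Q+1$ strings $\sigma$, the play on $v_{\{\sigma\}}$ is the same as on $v_\emptyset$ and earns at most $\pi^*(v_\emptyset,B)$. Hence $(Q+1)2^{-d}\ge\frac23$.

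Finally, let $\Sigma$ be the set of satisfying assignments of a Boolean formula in $d$ variables. Given $S$, only one walk can yield a positive bonus. It is found by rounding each $\bar x_i(S)$ to the nearest possible profile entry. So $v_\Sigma$ is computed by a circuit that can be built in polynomial time. An estimate of $\pi^*$ to within $\eta/100$ decides whether the formula is satisfiable.
\end{proof}

\end{document}
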